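\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sym}{sym}

\title{Stochastic Contraction without It\^o's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the mean square bound underlying the Neural Stochastic Contraction Metrics of Tsukamoto, Chung, and Slotine. The noise is applied in discrete jumps, between which the system is an ordinary differential equation. The expected cost of a jump is found by expanding a quadratic form, and the theorem reduces to a scalar recursion with the original constants. No stochastic variational equation, generator, or second derivative of the metric is needed, and the proof also covers martingale noise with jumps. One correction to the original statement is unavoidable: the Lipschitz constant of the metric's derivatives must apply in all directions, not only along the coordinate axes. An explicit example shows that the coordinatewise version is false in high dimension.
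\end{abstract}

\begin{IEEEkeywords}
Contraction theory, Stochastic systems, Stability of nonlinear systems.
\end{IEEEkeywords}

\section{Introduction}
A controller or estimator designed with a contraction metric is useful only if its guarantees survive noise. For state-dependent metrics this is delicate, because noise moves the point at which the metric is evaluated. The main theorem behind the Neural Stochastic Contraction Metric (NSCM)~\cite[Thm.~1]{nscm} bounds the mean squared distance between two noisy trajectories when the metric has Lipschitz first derivatives and the contraction inequality holds with an explicit margin.

The proof in~\cite{nscm} refers for its central computation to~\cite{cvstem}, which refers in turn to~\cite{dani}. Written out, it joins the two trajectories by a family of stochastic differential equations, differentiates the family in its parameter, estimates the three second-order sums in the generator of the resulting system, and applies Dynkin's formula. A complete version must also justify the differentiation, localize the stochastic integrals, and deal with a metric that need not be $C^2$.

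In this paper, we remove these steps by holding the accumulated noise constant on short time intervals. Within an interval, deterministic contraction applies. At its end, the state makes a zero-mean jump, whose cost is bounded by Lemma~\ref{lem} for jumps of any size. The contraction margin cancels the state-dependent part of this cost, and a geometric series gives the result (Theorem~\ref{thm}). The same steps give the tracking bound of~\cite[Thm.~2]{nscm}. Section~\ref{sec:ex}, which the proofs do not use, explains the correction to the Lipschitz hypothesis.

\subsubsection*{Related Work}
Contraction analysis~\cite{lohmiller} was extended to It\^o systems in~\cite{pts} for state-independent metrics, and in~\cite{dani,cvstem,nscm} for state-dependent ones; see the survey~\cite{tutorial}. These proofs use the generator. So do the extension to finite-measure L\'evy noise~\cite{han} and the recent works~\cite{wu,koo}, which treat the different problem of trajectories driven by common or coupled noise.

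The closest argument to ours is that of Pham and Slotine~\cite{scrm}. The idea of discretizing time and displacing a connecting path by a linear interpolation of the two noise increments is theirs. However, their Proposition~2 omits the change of the metric under this displacement, and the resulting bound fails in general (Remark~\ref{rem:ps}). The discrete-time result~\cite[Thm.~2]{cvstem} allows for that change, but loses the condition number of the metric at every step. Lemma~\ref{lem} supplies a loss proportional to the variance of the jump, which can be summed as the step size tends to zero. Its proof includes the classical interpolation argument of Landau~\cite{landau} followed by Young's inequality, both of which are also used in~\cite{nscm}. Alternating drift and noise is the familiar Lie--Trotter splitting.

\section{Preliminaries}
The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ the Frobenius norm, and $\sym(A)$ the symmetric part of $A$. A metric is a symmetric matrix function $M(x,t)$ of class $C^1$. We set
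\begin{align*}
M_a=\textstyle\sum_i a_iM_{x_i},\qquad V(x,v,t)=v^TM(x,t)v,
\end{align*}
so that $M_a$ is the derivative of $M$ along $a\in\mathbb{R}^n$. The derivative along the noise-free dynamics is $\dot M=\partial M/\partial t+M_f$.

\subsection{Stochastic Systems and Metrics}
Let $x_1$ and $x_2$ be adapted solutions in $\mathbb{R}^n$ of
\begin{align}
\label{sde}
dx_i=f(x_i,t)dt+G_i(x_i,t)d\mathcal{W}_i,\qquad i=1,2,
\end{align}
where $f$ and $f_x$ are continuous, $\|f_x\|\le L_1$, and $\|G_i(x_i,t)\|_F\le g_i$. We follow two conventions that are implicit in~\cite{nscm} and explicit in~\cite[Eqs.~(4), (5)]{cvstem}. First, $\mathcal{W}_1$ and $\mathcal{W}_2$ are independent Wiener processes for a common filtration $(\mathcal{F}_t)$. Second, the initial separation is measured by the energy
\begin{align*}
\mathcal{V}_0=\int_0^1V(\gamma(\mu),\gamma'(\mu),0)\,d\mu
\end{align*}
of any $\mathcal{F}_0$-measurable $C^1$ path $\gamma$ from $x_1(0)$ to $x_2(0)$.

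Put $N_i(t)=\int_0^tG_i(x_i,s)d\mathcal{W}_i$ and $E_s=E[\,\cdot\,|\mathcal{F}_s]$. By the It\^o isometry and the martingale property, the increments $\Delta_i=N_i(s+h)-N_i(s)$ satisfy
\begin{align}
\label{noise}
E_s\Delta_i=0,\quad
E_s\|c_1\Delta_1+c_2\Delta_2\|^2\le(c_1^2g_1^2+c_2^2g_2^2)h
\end{align}
for all $c_1,c_2\in\mathbb{R}$. Theorem~\ref{thm} uses nothing else about the noise.

The metric is assumed to satisfy, for all $x,x',t$ and all unit vectors $e$,
\begin{align}
\label{bounds}
&\overline{\omega}^{-1}I\preceq M(x,t)\preceq\underline{\omega}^{-1}I,\\
\label{lip}
&\|M_e(x,t)-M_e(x',t)\|\le L_m\|x-x'\|,
\end{align}
where $\underline{\omega},\overline{\omega}>0$ and $L_m\ge0$. We write $\overline{m}=1/\underline{\omega}$.

\begin{remark}
\label{rem:lip}
In~\cite{nscm}, (\ref{lip}) is stated only for coordinate vectors $e$, but the generator estimate there uses it along the columns of $G$, which are arbitrary. The coordinatewise statement is in fact false (Proposition~\ref{prop}). Since $\sum_i|e_i|\le\sqrt n$, a coordinatewise constant $\ell$ gives (\ref{lip}) with $L_m=\sqrt n\,\ell$. Thus (\ref{lip}) describes the same class of metrics as~\cite{nscm}, and changes only how the constant is measured.
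\end{remark}

\subsection{Cost of a Zero-Mean Jump}
Time is fixed in the following lemma and omitted from the notation.

\begin{lemma}
\label{lem}
Suppose (\ref{bounds}) and (\ref{lip}) hold. Let $a$ and $b$ be square-integrable random vectors with mean zero, possibly dependent. Then, for all $x,v\in\mathbb{R}^n$ and $\varepsilon>0$,
\begin{align*}
E\,V(x+a,v+b)\le{}&V(x,v)+\tfrac12L_m(1+\varepsilon)\|v\|^2E\|a\|^2\\
&+\overline{m}(1+2/\varepsilon)E\|b\|^2.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $D=M(x+a)-M(x)$. Integrating (\ref{lip}) along a segment gives
\begin{align}
\label{taylor}
\|D-M_a(x)\|\le L_m\|a\|^2/2.
\end{align}
Apply this with $\pm se$ in place of $a$, where $\|e\|=1$, and subtract. Two values of $M$ differ by at most $\overline{m}$ in norm, so $2s\|M_e(x)\|\le\overline{m}+L_ms^2$ for all $s>0$. Hence $\|M_e\|\le\sqrt{L_m\overline{m}}$ everywhere, and $\|D\|\le\sqrt{L_m\overline{m}}\,\|a\|$. Now expand:
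\begin{align*}
V(x+a,v+b)-V(x,v)={}&2b^TM(x)v+v^TDv\\
&+2b^TDv+b^TM(x+a)b.
\end{align*}
The first term has mean zero. The second has mean at most $\frac12L_m\|v\|^2E\|a\|^2$, by (\ref{taylor}) and $E\,M_a(x)=0$. The third is at most $\frac{\varepsilon}{2}L_m\|v\|^2\|a\|^2+\frac{2}{\varepsilon}\overline{m}\|b\|^2$ by the bound on $\|D\|$, and the fourth is at most $\overline{m}\|b\|^2$.
\end{IEEEproof}

\section{Stochastic Contraction by Flows and Jumps}
\subsection{Incremental Stability}
The following is~\cite[Thm.~1]{nscm}, with $L_m$ as in Remark~\ref{rem:lip}.

\begin{theorem}
\label{thm}
Let $\alpha,\varepsilon>0$, and put $g^2=g_1^2+g_2^2$, $\alpha_g=L_mg^2(\varepsilon+1/2)$, and $C=g^2(2/\varepsilon+1)$. Suppose that $M$ satisfies (\ref{bounds}), (\ref{lip}), and
\begin{align}
\label{contr}
\dot M+2\sym(Mf_x)+\alpha_gI\preceq-2\alpha M,\qquad\forall x,t.
\end{align}
Then, for every $T>0$,
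\begin{align}
\label{main}
E\|x_1(T)-x_2(T)\|^2\le\frac{C}{2\alpha}\frac{\overline{\omega}}{\underline{\omega}}+\overline{\omega}E[\mathcal{V}_0]e^{-2\alpha T}.
\end{align}
\end{theorem}
\begin{IEEEproof}
Take a grid $t_k=kh$, with $h=T/K$ so small that
\begin{align}
\label{step}
e^{-2(\alpha+L_1)h}(\varepsilon+1/2)\ge(1+\varepsilon)/2.
\end{align}
Let $[t]$ be the last grid point not exceeding $t$. For $\mu\in[0,1]$, define $q$ on each sample path by
\begin{align}
\label{q}
q(\mu,t)={}&\gamma(\mu)+\int_0^tf(q(\mu,s),s)ds\nonumber\\
&+(1-\mu)N_1([t])+\mu N_2([t]).
\end{align}
This is a finite succession of flows of $\dot q=f(q,t)$ and translations affine in $\mu$, so $q$ is $C^1$ in $\mu$. Put $v=\partial q/\partial\mu$. For fixed $\mu$, let $V_k$ be the value of $V(q,v,t)$ at $t_k$, and let a superscript $-$ denote the left limit at $t_{k+1}$.

\emph{1) Flow.} On $[t_k,t_{k+1})$ we have $\dot v=f_xv$. Therefore $\|v\|\ge e^{-L_1h}\|v^-\|$, and (\ref{contr}) gives $\dot V\le-2\alpha V-\alpha_g\|v\|^2$. Integrating,
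\begin{align}
\label{flow}
V^-\le e^{-2\alpha h}V_k-\alpha_ge^{-2(\alpha+L_1)h}h\|v^-\|^2.
\end{align}

\emph{2) Jump.} Let $\Delta_i=N_i(t_{k+1})-N_i(t_k)$. At $t_{k+1}$, the $\mathcal{F}_{t_k}$-measurable pair $(q^-,v^-)$ jumps by $a=(1-\mu)\Delta_1+\mu\Delta_2$ and $b=\Delta_2-\Delta_1$. By (\ref{noise}), both have conditional mean zero and conditional second moment at most $g^2h$. Lemma~\ref{lem}, applied to their conditional law, gives
\begin{align}
\label{jump}
E_{t_k}V_{k+1}\le V^-+\tfrac12L_mg^2(1+\varepsilon)h\|v^-\|^2+C\overline{m}h.
\end{align}
By (\ref{step}), the two terms in $\|v^-\|^2$ in (\ref{flow}) and (\ref{jump}) have a nonpositive sum. Thus
\begin{align}
\label{rec}
E_{t_k}V_{k+1}\le e^{-2\alpha h}V_k+C\overline{m}h.
\end{align}
Take expectations, iterate, and integrate over $\mu$. Since $\|\int_0^1v\,d\mu\|^2\le\overline{\omega}\int_0^1V\,d\mu$, we obtain
\begin{align}
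\label{disc}
E\|q(1,T)-q(0,T)\|^2\le\frac{C\overline{m}\,\overline{\omega}h}{1-e^{-2\alpha h}}+\overline{\omega}E[\mathcal{V}_0]e^{-2\alpha T}.
\end{align}

\emph{3) Limit.} Let $r(t)=\|N_1(t)-N_1([t])\|$, so that $r(T)=0$ and $E\,r(t)^2\le g_1^2h$. By (\ref{sde}) and (\ref{q}), the error $\rho(t)=\|q(0,t)-x_1(t)\|$ obeys $\rho(t)\le r(t)+L_1\int_0^t\rho\,ds$. Gronwall's inequality gives $\rho(T)\le L_1e^{L_1T}\int_0^Tr\,ds$, which tends to zero in mean square as $h\to0$. Likewise $q(1,T)\to x_2(T)$ in mean square, and (\ref{disc}) becomes (\ref{main}).
\end{IEEEproof}

\begin{remark}
The proof applies unchanged to $dx_i=f(x_i,t)dt+dN_i$ for any c\`adl\`ag martingales starting at zero and satisfying (\ref{noise}). This includes independent centered L\'evy processes of finite variance, even with infinitely many jumps per unit time.
\end{remark}

\begin{remark}
In Step~2 we actually have $E_{t_k}\|a\|^2\le\max(g_1^2,g_2^2)h$, so this maximum can replace $g^2$ in $\alpha_g$. When $g_1=g_2$, the saving absorbs the factor $\sqrt n$ of Remark~\ref{rem:lip} for $n\le4$. In that case the coordinatewise statement of~\cite{nscm} holds as printed.
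\end{remark}

\subsection{Application to Feedback Control}
Consider $dx=(f+Bu)dt+G_cd\mathcal{W}$, with $f$ and $B$ of class $C^1$ and $\|G_c\|_F\le g_c$. Let $x_d$ be a noise-free trajectory with continuous input $u_d$. As in~\cite{nscm}, take $u=u_d-B^TM(x-x_d)$, and let $A$ satisfy
\begin{align*}
A(x-x_d)=f(x,t)+B(x,t)u_d-\dot x_d.
\end{align*}
Any dependence of $M$ on $x_d(t)$ is absorbed into $t$, and $\dot M$ is now taken along the closed-loop drift $F=f+Bu$. The bound of~\cite[Thm.~2]{nscm} follows from the same recursion, with a truncation because $F$ is only locally Lipschitz.

\begin{theorem}
\label{thm:con}
Define $\alpha_g$ and $C$ as in Theorem~\ref{thm}, with $g=g_c$. Suppose that $M$ satisfies (\ref{bounds}), (\ref{lip}), and
\begin{align*}
\dot M+2\sym(MA)-2MBB^TM+\alpha_gI\preceq-2\alpha M.
\end{align*}
Then every closed-loop solution satisfies (\ref{main}) with $(x_1,x_2)=(x,x_d)$ and $\mathcal{V}_0=V(x(0),x(0)-x_d(0),0)$.
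\end{theorem}
\begin{IEEEproof}
Let $N(t)=\int_0^tG_c(x,s)d\mathcal{W}$, define $q$ by $q(t)=x(0)+\int_0^tF(q,s)ds+N([t])$, and put $v=q-x_d$. Between grid points,
\begin{align*}
\dot v=F(q,t)-F(x_d,t)=(A-BB^TM)v.
\end{align*}
So again $\dot V\le-2\alpha V-\alpha_g\|v\|^2$, which also prevents blow-up of $q$. At grid points, $a=b$ is the increment of $N$.

Fix $R>0$ and let $\Omega_k=\{V_0,\dots,V_k\le R\}$. On $\Omega_k$, both $q$ and $x_d$ stay during $[t_k,t_{k+1})$ in a ball depending only on $R$ and $T$. Take for $L_1$ a Lipschitz constant of $F$ on that ball. For small $h$, Steps~1 and~2 give (\ref{rec}) on $\Omega_k$, and hence
\begin{align*}
E[V_{k+1}1_{\Omega_{k+1}}]\le e^{-2\alpha h}E[V_k1_{\Omega_k}]+C\overline{m}h.
\end{align*}
Since $N$ is continuous, Gronwall's inequality in a bounded neighborhood of each sample path of $x$ shows that $q\to x$ uniformly on $[0,T]$ as $h\to0$. With $U(t)=V(x,x-x_d,t)$, iteration and Fatou's lemma yield
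\begin{align*}
E[U(T)1_{\{\sup_{t\le T}U<R\}}]\le C\overline{m}/(2\alpha)+E[\mathcal{V}_0]e^{-2\alpha T}.
\end{align*}
Let $R\to\infty$ and use (\ref{bounds}).
\end{IEEEproof}

\section{Example on the Lipschitz Condition}
\label{sec:ex}
We show that (\ref{lip}) cannot be restricted to coordinate vectors in Theorem~\ref{thm}.

\begin{proposition}
\label{prop}
There are constants $c,L_m>0$ with the following property. In every dimension $n=2k+1\ge3$, there is a system (\ref{sde}), with globally Lipschitz coefficients and $G_1=G_2$, and a smooth metric satisfying (\ref{bounds}) and (\ref{contr}), such that each $M_{x_i}$ is Lipschitz with constant $c/\sqrt k$, yet (\ref{main}) fails for all large $T$.
\end{proposition}
\begin{IEEEproof}
Fix a smooth, compactly supported $\phi:\mathbb{R}^2\to\mathbb{R}$ that vanishes near the origin and equals $\log\|z\|$ near the unit circle. Let $J$ be the rotation by $\pi/2$, and let $P=k^{-1/2}[I_2\ \cdots\ I_2]\in\mathbb{R}^{2\times2k}$, so that $PP^T=I_2$. For $x=(\xi,y)\in\mathbb{R}^{2k}\times\mathbb{R}$, $z=P\xi$, and $0<\alpha\le1/2$, consider
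\begin{align*}
d\xi&=-\xi\,dt+\frac{\sqrt2\,P^TJz}{\max(1,\|z\|)}\,d\mathcal{W},\\
dy&=\left(z^T\nabla\phi(z)-2\alpha(y+\phi(z))\right)dt.
\end{align*}
The coefficients are globally Lipschitz, and $g_1^2=g_2^2=2$.

Without noise, the coordinates $\xi$ and $w=y+\phi(z)$ obey $\dot\xi=-\xi$ and $\dot w=-2\alpha w$. Therefore the metric defined by
\begin{align*}
\delta x^TM\delta x=\|\delta\xi\|^2+\left(\delta y+\nabla\phi(z)^TP\,\delta\xi\right)^2
\end{align*}
satisfies $\dot M+2\sym(Mf_x)\preceq-4\alpha M$. The Jacobian of $(\xi,y)\mapsto(\xi,w)$ and its inverse have norm at most $1+\sup\|\nabla\phi\|$. Moreover, $M$ depends only on $z$, $\|P\|=1$, and each column of $P$ has norm $k^{-1/2}$. Hence there is $c\ge1$, depending only on $\phi$, such that $c^{-1}I\preceq M\preceq cI$ and each $M_{x_i}$ is Lipschitz with constant $c/\sqrt k$.

Choose $\alpha=1/(24c^2)$, $\varepsilon=1$, and $L_m=\alpha/(3c)$. Then $\alpha_gI=(2\alpha/c)I\preceq2\alpha M$, so (\ref{contr}) holds. Also $C=12$, so the right side of (\ref{main}) tends to $6c^2/\alpha=1/(4\alpha^2)$.

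One solution is $x_2\equiv0$. For the other, let
\begin{align*}
z=\left(\cos(\sqrt2\,\mathcal{W}_1),\ \sin(\sqrt2\,\mathcal{W}_1)\right)^T
\end{align*}
be Brownian motion on the unit circle, which solves $dz=-z\,dt+\sqrt2Jz\,d\mathcal{W}_1$. On that circle $\phi=0$ and $z^T\nabla\phi=1$, so $x_1=(P^Tz,1/(2\alpha))$ is a solution. But $\|x_1-x_2\|^2=1+1/(4\alpha^2)$ at all times.
\end{IEEEproof}

Once $c/\sqrt k\le L_m$, this system meets the hypotheses printed in~\cite[Thm.~1]{nscm} and violates the conclusion. It also shows that the factor $\sqrt n$ in Remark~\ref{rem:lip} cannot be replaced by one of smaller order.

\begin{remark}
\label{rem:ps}
The bound in~\cite[Thm.~2]{scrm} involves no derivative bounds on $M$. For this system it predicts a limiting mean squared distance of at most $c^2/\alpha<1/(4\alpha^2)$, so it fails already for $n=3$.
\end{remark}

\section{Discussion and Concluding Remarks}
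The NSCM bound follows from deterministic contraction and the first two moments of the noise increments. The stochastic variational equation, the generator, and Dynkin's formula are replaced by a four-term expansion and one Gronwall estimate. Because Lemma~\ref{lem} has no remainder term, the proof needs neither higher moments nor smoothing of the metric. For a learned metric, the practical consequence is that the certified Lipschitz constant should be the directional one in (\ref{lip}).

\end{document}
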